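# Nearly tight hardness for maximum satisfiable subsystems of linear equations of slowly growing width

Claude

*Autonomous unpublished manuscript*

**Abstract**

In MAX-SATISFY we are given $m$ linear equations over the rationals and must satisfy as many as possible. Nutov and Reichman gave an $\Omega(m^{-1+1/r})$-approximation for systems of width $r$, that is, with at most $r$ variables per equation. We show that their exponent is nearly optimal as soon as the width grows, even very slowly. First, for every $\varepsilon>0$ and width $O((\log\log m)^2)$, it is NP-hard to decide whether $(1-\varepsilon)m$ or only $m^{\varepsilon}$ equations can be satisfied. Second, suppose that 3SAT needs randomized time $2^{\ell^{\gamma}}$ on inputs of length $\ell$, for some $\gamma>0$. Then, for widths between a constant multiple of $(\log\log\log m)^2$ and $\log m/(\log\log m)^3$, no quasi-polynomial time algorithm has ratio $m^{-1+C(\log\log\log m)^2/r}$, where $C$ is an absolute constant. Both results rest on a reduction that brings any system in $n$ variables to width $O(\log\log n)$ and almost preserves its satisfiable fraction. Constant width is not covered.

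*Key words:* Linear equations, Satisfiable subsystems, Hardness of approximation

## 1 Introduction

Gaussian elimination decides whether a linear system has a solution, but it does not tell us how much of an inconsistent system can be kept. This is the following problem.

**MAX-SATISFY:**
*Instance:* A list $E$ of $m$ linear equations in $n$ variables over $\mathbb Q$.
*Objective:* Find an assignment that satisfies as many equations as possible.

We write $\mathsf{opt}(E)$ for the optimum and put $\mathsf{sat}(E)=\mathsf{opt}(E)/m$.

**Definition 1.1** *A system has* width *at most $r$ if each of its equations has at most $r$ variables with a nonzero coefficient.*

Nutov and Reichman [16] showed that small width helps: one can achieve ratio $\Omega(m^{-1+1/r})$ in time $O(rm^{r+1})$. The constant in their ratio does not depend on $r$. How much more can be gained from small width?

The known lower bounds leave this wide open. In general it is NP-hard to achieve ratio $m^{-\alpha}$ for some $\alpha>0$ [1,3]. At width $\Theta(\log m)$, the ratio $m^{-1+\varepsilon}$ is impossible unless NP $\subseteq$ BPP [12], and $m^{-1/2+\varepsilon}$ is impossible unless P $=$ NP [16]. But at that width $m^{1/r}$ is a constant, so the algorithm of [16] gains nothing there. At constant width the bounds are much weaker. For width 2, the ratio $2^{-\log^{1-\varepsilon}m}$ is impossible unless NP has quasi-polynomial time algorithms [11]. For width 3, it is NP-hard to distinguish $\mathsf{sat}(E)\ge1-\varepsilon$ from $\mathsf{sat}(E)\le\varepsilon$, for every constant $\varepsilon>0$ [13]. To our knowledge, no hardness of the form $m^{-1+\varepsilon}$ was known at any sublogarithmic width.

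We show that systems of doubly logarithmic width can simulate arbitrary systems.

**Theorem 1.1** *Given a system $E$ of $m$ equations in $n\ge4$ variables and $0<\varepsilon\le1/2$, one can deterministically construct a system $E'$ of width $O(\log\log n)$ such that*
$$\mathsf{sat}(E)\le\mathsf{sat}(E')\le\mathsf{sat}(E)+\varepsilon .$$
*The system $E'$ has $mR$ equations, where $R\le n^{O(1)}\varepsilon^{-O(\log\log n)}$ is a power of two. The running time is polynomial in $R$ and in the size of $E$.*

This gives the best possible exponent under the assumption P $\ne$ NP, at a width almost exponentially smaller than before, and for almost satisfiable systems.

**Theorem 1.2** *For every constant $0<\varepsilon<1/2$ there is $C_\varepsilon$ such that, for systems of width at most $C_\varepsilon(\log\log m)^2$, it is NP-hard to distinguish $\mathsf{opt}\ge(1-\varepsilon)m$ from $\mathsf{opt}\le m^{\varepsilon}$.*

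Under a stronger assumption we reach much smaller widths, and nearly match the dependence on $r$ in [16]. Put $\kappa=\kappa(m)=(\log\log\log m)^2$.

**Theorem 1.3** *There is an absolute constant $C$ with the following property. Suppose that for some $\gamma>0$, 3SAT on inputs of length $\ell$ has no randomized algorithm with running time $O(2^{\ell^{\gamma}})$. Let $r=r(m)$ be an integer function, computable in time $m^{O(1)}$, with*
$$2C\kappa\le r\le \log m/(\log\log m)^3$$
*for large $m$, and let $0<\varepsilon<1/2$ be a constant. Then no randomized quasi-polynomial time algorithm distinguishes $\mathsf{opt}\ge(1-\varepsilon)m$ from $\mathsf{opt}\le m^{C\kappa/r}$ for systems of width at most $r(m)$.*

The algorithm of [16] runs in quasi-polynomial time throughout this range. So, under the assumption, its term $1/r$ can be improved by a factor of at most $O(\kappa)$. The hard systems in both theorems are unweighted and contain no two equivalent equations.

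The difficulty is that a long equation cannot simply be split with new variables, since an assignment can then satisfy all the parts but one. We instead encode the assignment so that any linear form in it can be read from a few positions. The reading must remain reliable even when only a tiny fraction of the new equations hold.

The closest earlier work is by Dinur, Harsha and Kindler [9], who construct PCPs with polynomially small error and $\mathrm{poly}\log\log$ queries. Their tests are not linear, and listing the accepting answers as equations gives systems that are far from satisfiable. We borrow their idea of decoding to a distribution, which prevents the error from growing under repeated composition [5]. We also use the sumcheck identity [14] and a consistency argument for planes in the spirit of [18,8]. Selecting one decoding by its value at a random point is an idea used in [7,2]. For random noisy systems, reductions from dense to sparse equations were given in [6].

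**Preliminaries:**

Logarithms are to base 2, and $[q]=\{1,\dots,q\}$. Intermediate systems may contain repeated equations. We view an equation either as $G(x)=\beta$, with $G$ a linear form, or as an affine function $e$ that should vanish. Two equations are *equivalent* if one is a nonzero multiple of the other. Approximation ratios are at most 1. We use the fact that a nonzero polynomial of total degree $D$ vanishes on at most a $D/q$ fraction of $[q]^k$.

## 2 The reduction

The encoding has a main part, which depends only on the assignment, and an auxiliary part, which may also depend on the form being read.

**Definition 2.1** *A $(w,\varepsilon)$-scheme of size $R$ for dimension $n$ consists of a finite set $U$ of main variables and a finite set $U'$ of auxiliary variables. For each linear form $G$ on $\mathbb Q^n$ and each $\rho\in[R]$, it specifies a linear form $\Lambda_{G,\rho}$ in at most $w$ of these variables, such that:*

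*(C) For every $x\in\mathbb Q^n$ there is $f\in\mathbb Q^U$ such that, for every $G$, some $\pi\in\mathbb Q^{U'}$ gives $\Lambda_{G,\rho}(f,\pi)=G(x)$ for all $\rho$.*

*(S) For every $f\in\mathbb Q^U$ there is a finitely supported distribution $\mu_f$ on $\mathbb Q^n$ such that, for all $G$, $\pi\in\mathbb Q^{U'}$ and $\beta\in\mathbb Q$,*
$$\Pr_\rho[\Lambda_{G,\rho}(f,\pi)=\beta]\le\Pr_{x\sim\mu_f}[G(x)=\beta]+\varepsilon .$$

Taking $\Lambda_{G,1}=G$ gives the *trivial* $(n,0)$-scheme of size 1. A scheme for dimension $n$ also serves every smaller dimension, by padding with zeros. Theorem 1.1 is obtained by iterating the next statement, which we prove in Section 3.

**Theorem 2.1** *Let $d,K\ge2$ be powers of two, and let $q=64d^2K^9$. A $(w,\varepsilon)$-scheme of size $R$ for dimension $4d^2$ yields a $(w+5,\varepsilon+9/K)$-scheme of size $q^7R$ for dimension $d^3$.*

*If $G$ has integer coefficients, each new form $\Lambda_{G,\rho}$ is computed in polynomial time from one form of the old scheme. That form belongs to an integer form $G'$ whose coefficients are at most $O(d\log q)$ bits longer than those of $G$.*

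Put $n_0=n$. While $n_i>2^{48}$, let $d_i$ be the least power of two with $d_i^3\ge n_i$, and put $n_{i+1}=4d_i^2$. Then
$$n_{i+1}\le16n_i^{2/3}\le n_i^{3/4},$$
so the process stops after $t=O(\log\log n)$ steps, and $\prod_i d_i^2\le n^3$.

Let $K\ge2$ be the least power of two with $K\ge9t/\varepsilon$. Start from the trivial scheme for dimension $n_t$, and apply Theorem 2.1 $t$ times. We get a $(5t+O(1),\varepsilon)$-scheme for dimension $n$. Its size is a power of two and satisfies
$$R=\prod_i(64d_i^2K^9)^7\le n^{O(1)}\varepsilon^{-O(t)},$$
because $t^{O(t)}\le n^{O(1)}$.

Now let $E$ consist of the equations $G_e(x)=\beta_e$, scaled to have integer coefficients. Take one copy $f$ of the main variables, and a separate copy $\pi_e$ of the auxiliary variables for each $e$. The system $E'$ is
$$\Lambda_{G_e,\rho}(f,\pi_e)=\beta_e\qquad(e\in E,\ \rho\in[R]).$$

By (C), every assignment $x$ has an encoding that satisfies all $R$ equations of each $e$ satisfied by $x$. Hence $\mathsf{sat}(E')\ge\mathsf{sat}(E)$.

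Conversely, fix an assignment to $E'$ and average (S) over $e$. The distribution $\mu_f$ is the same for all $e$. So the satisfied fraction of $E'$ is at most $\varepsilon$ plus the expected fraction of $E$ satisfied by $x\sim\mu_f$. This is at most $\mathsf{sat}(E)+\varepsilon$.

The coefficient lengths grow only additively from one level to the next, which gives the running time. Theorem 1.1 follows.

## 3 Proof of Theorem 2.1

We need two lemmas. The first is a standard bound on list size.

**Lemma 3.1** *Suppose that each set in a list of subsets of a finite set has density at least $\alpha$, and that any two intersect in density at most $\alpha^2/3$. Then the list has at most $2/\alpha$ members.*

**Proof:** Otherwise take $k=\lfloor2/\alpha\rfloor+1\le3/\alpha$ of them. Their union has density at least $k\alpha-\binom k2\alpha^2/3>2-1=1$, a contradiction. $\square$

Call a polynomial *small* if its degree in each variable is less than $d$. A *plane of direction* $i\in\{1,2,3\}$ is a set $\{z\in\mathbb Q^3:z_i=c\}$ with $c\in[q]$.

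Fix a function $f:[q]^3\to\mathbb Q$. A *piece* is a plane together with a small polynomial on it that agrees with $f$ on at least $q^2/K$ of the plane's grid points. Since $2d/q\le1/(3K^2)$, Lemma 3.1 shows that each plane carries at most $L=2K$ pieces.

Two pieces of different directions are *adjacent* if their polynomials coincide on the line where their planes meet. A *triangle at* $y\in[q]^3$ consists of three pairwise adjacent pieces on the three planes through $y$.

**Lemma 3.2** *There is a set $\mathcal P$ of at most $4K^4$ small trivariate polynomials with the following property. For all but a $5/K$ fraction of the points $y\in[q]^3$, the piece of direction 3 in every triangle at $y$ is a restriction of a member of $\mathcal P$.*

**Proof:** Put $a=q/K^3$ and $b=a/(2d+2)$. Let $\mathcal P$ consist of the small polynomials whose restrictions to at least $a$ planes of direction 1 are pieces.

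There are at most $Lq$ pieces of direction 1, and two distinct small polynomials share fewer than $d$ of them. Apply Lemma 3.1 in a ground set of size $Lq$, with $\alpha=a/(Lq)=1/(2K^4)$. Its hypothesis holds because $q\ge6dK^7$. Thus $|\mathcal P|\le4K^4$.

For a piece $C$ of direction 3, let $X_C$ and $Y_C$ be the sets of pieces of directions 1 and 2 that are adjacent to $C$. Call $A\in X_C$ *good for* $C$ if it is adjacent to all but at most $b$ members of $Y_C$. Call $C$ *rich* if $|Y_C|\ge a$ and at least $a$ pieces are good for $C$.

We claim that a rich piece $C$ is a restriction of a member of $\mathcal P$. Any $d+1$ or fewer good pieces have at least $a-(d+1)b=a/2\ge dL$ common neighbors in $Y_C$. These neighbors occupy at least $d$ planes. In particular, two good pieces on the same plane agree on $d$ parallel lines, and so are equal.

Choose $d$ good pieces. They lie on distinct planes, so they extend to a unique small polynomial $P$. A piece adjacent to all of them agrees with $P$ on $d$ parallel lines, and is therefore a restriction of $P$. This applies to $C$.

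Any further good piece $A$ has common neighbors with the chosen pieces on $d$ planes of direction 2. These neighbors are restrictions of $P$. So $A$ agrees with $P$ on $d$ parallel lines and is also a restriction of $P$. Hence $P\in\mathcal P$, which proves the claim.

It remains to count the triangles $(A,B,C)$, listed by direction, in which $C$ is not rich.

First consider those in which $A$ is not good for $C$. Two nonadjacent pieces of directions 1 and 2 agree at fewer than $d$ points of their line. So they have at most $dL$ common neighbors of direction 3. It follows that there are at most $(Lq)^2dL/b$ pairs $(A,C)$ with $A\in X_C$ not good for $C$. Each pair is in at most $Lq$ triangles, for a total of at most
$$\frac{dL^4q^3}{b}\le\frac{64d^2K^7}{q}\,q^3\le\frac{q^3}{K}.$$

Next suppose that $A$ is good for $C$, but $C$ is not rich. Given $C$, there are fewer than $a$ choices for $A$, or fewer than $a$ choices for $B$. So there are at most $(Lq)^2a=4q^3/K$ such triangles.

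Each triangle is at exactly one point $y$, and the lemma follows. $\square$

We now construct the new scheme. Identify $x\in\mathbb Q^{d^3}$ with the small polynomial $P$ whose values on $[d]^3$ are the coordinates of $x$. Given $G$, let $\Gamma$ be the small polynomial whose values on $[d]^3$ are the coefficients of $G$. For a small polynomial $P$ define
$$H_P(\xi)=\sum_{i,j\in[d]}\Gamma(i,j,\xi)\,P(i,j,\xi).$$
This polynomial has degree less than $2d$, and
$$G(P)=\sum_{k\in[d]}H_P(k).\tag{1}$$
The value $H_P(\xi)$ depends only on the restriction of $P$ to $z_3=\xi$.

A *local vector at* $y\in[q]^3$ is a pair $(A,H)$ of the following kind. The polynomial $A$ is a linear combination of the monomials $\prod_i(z_i-y_i)^{e_i}$ with $0\le e_i<d$ and $e_1e_2e_3=0$. The polynomial $H$ is univariate, of degree less than $2d$. Such a pair has at most $3d^2+2d\le4d^2$ coefficients, so the old scheme applies to it. We denote the forms of the old scheme by $\Lambda'$.

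The main variables are $f(z)$ for $z\in[q]^3$. The auxiliary variables are:

- $h(\xi)$ for $\xi\in[q]$;
- a copy $f_y$ of the old main variables for each $y\in[q]^3$;
- a copy $\pi_{y,z,\lambda}$ of the old auxiliary variables for each $y,z\in[q]^3$ and $\lambda\in[q]$.

Given $y$ and $z$, let $z^{(i)}$ be $z$ with its $i$th coordinate replaced by $y_i$. Define linear forms $L_i$ on local vectors at $y$, and targets $t_i$, by
$$\begin{aligned}
L_0&=\textstyle\sum_{k\in[d]}H(k),\\
L_i&=A(z^{(i)}),&t_i&=f(z^{(i)})\quad(i=1,2,3),\\
L_4&=A(y),&t_4&=f(y),\\
L_5&=H(z_3),&t_5&=h(z_3),\\
L_6&=H(y_3)-H_A(y_3),&t_6&=0 .
\end{aligned}$$
Put $G'=\sum_{i=0}^6\lambda^iL_i$, and for $\rho\in[R]$ set
$$\Lambda_{G,(y,z,\lambda,\rho)}=\Lambda'_{G',\rho}(f_y,\pi_{y,z,\lambda})-\sum_{i=1}^{5}\lambda^it_i .$$

There are $q^7R$ such forms, each in at most $w+5$ variables. If $G$ is integral, then $\Gamma(i,j,y_3)$ is an integer for $i,j\in[d]$. Indeed, a polynomial of degree less than $d$ that is integral on $[d]$ is integral on $\mathbb Z$. So $G'$ is integral, and the Lagrange formula gives the stated bound on its coefficients.

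We verify (C). Given $P$, let $f$ be its table of values. Given $G$, let $h$ be the table of $H_P$. For each $y$, expand $P$ around $y$ and delete the monomials divisible by $\prod_i(z_i-y_i)$. The result $A$ agrees with $P$ on the three planes through $y$. Encode $(A,H_P)$ in $f_y$ and $\pi_{y,z,\lambda}$ by property (C) of the old scheme. Then $L_i=t_i$ for $1\le i\le6$, so every new form has value $L_0=G(P)$, by (1).

We verify (S). Given $f$, take $\mathcal P$ from Lemma 3.2 and order it. Let $P^y$ be its first member with $P(y)=f(y)$, or the zero polynomial if there is none. Let $\mu_f$ be the distribution of $P^y$ for uniform $y\in[q]^3$. This distribution depends only on $f$.

Fix $G$, $\beta$ and the auxiliary values, and put $t_0=\beta$. Consider the following experiment. Choose $y$ uniformly, and draw $(A,H)$ from the old scheme's distribution $\mu_{f_y}$. Then choose $z$ and $\lambda$ uniformly and independently. Property (S) of the old scheme, applied for each $(y,z,\lambda)$, gives
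$$\Pr[\Lambda=\beta]\le\varepsilon+\Pr\Big[\sum_{i=0}^6\lambda^i\big(L_i(A,H)-t_i\big)=0\Big].\tag{2}$$

Call a univariate polynomial of degree less than $2d$ *popular* if it agrees with $h$ on at least $q/K$ points. By Lemma 3.1, at most $2K$ polynomials are popular. We exclude five events.

1. The sum in (2) vanishes, but $L_i\ne t_i$ for some $i$. The choice of $\lambda$ bounds the probability by $6/q\le1/K$.
2. All the equalities $L_i=t_i$ hold, but $H$ is not popular, or a restriction of $A$ to a plane through $y$ is not a piece. Since $z$ is independent of $(y,A,H)$, the probability is at most $1/K$.
3. The point $y$ is exceptional in Lemma 3.2. The probability is at most $5/K$.
4. Two distinct members of $\mathcal P$ agree at $y$. The probability is at most $8K^8\cdot3d/q\le1/K$.
5. For some $P\in\mathcal P$, a popular polynomial different from $H_P$ agrees with $H_P$ at $y_3$. The probability is at most $4K^4\cdot2K\cdot2d/q\le1/K$.

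Suppose that the sum in (2) vanishes and none of these events occurs. Then $L_i=t_i$ for all $i$, and the three restrictions of $A$ form a triangle at $y$. So $A$ agrees with some $P\in\mathcal P$ on the plane $z_3=y_3$.

We have $P(y)=A(y)=f(y)$, and hence $P=P^y$. We also have $H(y_3)=H_A(y_3)=H_P(y_3)$ with $H$ popular, and hence $H=H_P$. By (1),
$$\beta=L_0(A,H)=G(P^y).$$
Therefore $\Pr[\Lambda=\beta]\le\Pr_y[G(P^y)=\beta]+\varepsilon+9/K$. This establishes Theorem 2.1.

## 4 Proof of Theorems 1.2 and 1.3

We first create a gap without regard to width, then reduce the width, and finally amplify the gap by combining few equations at a time.

Call a list of tuples in $[N]^D$ *$(p,k)$-dispersing* if every subset of $[N]$ of size at most $pN$ contains all the entries of at most $k$ tuples in the list. Linear combinations of equations were used for amplification in [12,16]. The following version needs only one equation for each cyclic shift of a tuple.

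**Lemma 4.1** *Given a system $E$ of $N\ge2$ equations of width $w$ and a list of $M$ tuples in $[N]^D$, one can construct in polynomial time a system $E^*$ of $MN$ pairwise inequivalent equations, of width at most $Dw+2$ and with two new variables, such that:*

*(a) $\mathsf{sat}(E^*)\ge1-D(1-\mathsf{sat}(E))$;*

*(b) if $\mathsf{sat}(E)\le p$ and the list is $(p,k)$-dispersing, then $\mathsf{opt}(E^*)\le kN+8N^2D$.*

**Proof:** Let $e_1,\dots,e_N$ be the affine functions of $E$. Shift each tuple by each of the $N$ residues modulo $N$, and number the resulting tuples $\nu=1,\dots,MN$. With new variables $u,v$, the $\nu$th tuple $(i_1,\dots,i_D)$ gives the equation
$$u+2^{\nu}v+\sum_{j=1}^D2^{(j+1)\nu}e_{i_j}(x)=0.\tag{3}$$
The coefficients of $u$ and $v$ show that no two of these equations are equivalent.

Each entry of a random shifted tuple is uniform in $[N]$. Setting $u=v=0$ and using a union bound gives (a).

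For (b), fix $(x,u,v)$. There are at most $kN$ shifted tuples all of whose equations are satisfied by $x$. For any other tuple, (3) has a nonzero term. If (3) holds, two of its nonzero terms must have the same 2-adic valuation $\mathrm{val}$. Thus
$$j\nu=\mathrm{val}(a)-\mathrm{val}(b)$$
for some $j\in[D+1]$ and some nonzero $a,b$ among $u,v,e_1(x),\dots,e_N(x)$. The triple $(j,a,b)$ determines $\nu$. So this happens for at most $(D+1)(N+2)^2\le8N^2D$ values of $\nu$. $\square$

The next lemma is Zuckerman's disperser theorem, applied with density $2p$ and with its output truncated to $\log N$ bits.

**Lemma 4.2 ([19])** *For every $\delta>0$ there is $B_\delta$ with the following property. Given powers of two $N\ge2$ and $M\ge N^{B_\delta}$, and $1/M\le p\le1/4$, one can construct in time polynomial in $M$ a $(p,M^\delta)$-dispersing list of $M$ tuples in $[N]^D$, where $D\le B_\delta\log M/\log(1/p)$.*

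An instance of LABEL-COVER is a bipartite multigraph without isolated vertices, with label sets $\Sigma$ and $\Sigma'$ for its two sides, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge $e$. Its *value* is the largest fraction of edges $e=(u,v)$ for which a labeling can give $u$ and $v$ labels $a$ and $\phi_e(a)$. It has *size* $s$ if the numbers of edges and labels are at most $s$. We use two known results.

- It is NP-hard to distinguish value 1 from value at most $1/\log^2s$ ([10, Corollary 1.4], building on [15]).
- A 3SAT formula of length $\ell$ can be converted, in time $2^{O(\log^2\ell)}$, to an instance whose value is 1 if the formula is satisfiable and at most $1/\ell$ otherwise. This is the PCP theorem [4,5] followed by $O(\log\ell)$ parallel repetitions [17].

**Lemma 4.3** *There is an absolute constant $c\ge1$ with the following property. Given a LABEL-COVER instance of size $s$ and rationals $8\le g\le s$ and $0<p\le1/4$, put $t=\lceil\log\log s\rceil$. In time $(s/p^t)^{O(1)}$ one can construct a system $E$ of width at most $ct$ with $N$ equations, where $64\le N\le(s/p^t)^c$ is a power of two, such that:*

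*(a) if the value is 1, then $\mathsf{sat}(E)\ge1-c\log(s/p)/g$;*

*(b) if the value is at most $1/g$, then $\mathsf{sat}(E)\le p$.*

**Proof:** We begin as in [3]. By duplicating labels, assume $|\Sigma|\ge g$. Take a variable $x_{v,a}$ for each vertex $v$ and each label $a$ of its side, and impose
$$\sum_a x_{v,a}=1\quad\text{for all }v,\qquad\sum_{a:\,\phi_e(a)=b}x_{u,a}=x_{v,b}\quad\text{for all }e=(u,v),\ b\in\Sigma'.\tag{4}$$
For each edge $(u,v)$ and each $a\in\Sigma$, list the equation $x_{u,a}=0$. Use Gaussian elimination to express these equations in free parameters for the solutions of (4). If (4) has no solution, the value is not 1, and we replace each listed equation by $1=0$.

Add equations $0=0$ until the total number $N_0$ is a power of two. Let $F$ be the number of edges, and put $\eta=gF/N_0\le1$.

If the value is 1, the indicator vector of a perfect labeling violates $F$ equations, a fraction $\eta/g$.

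Suppose that the value is at most $1/g$. We claim that every assignment violates at least a fraction $\eta$. This is clear if (4) has no solution. Otherwise fix a solution, and let $\sigma_u$ be the number of labels $a$ with $x_{u,a}\ne0$. Give each vertex a random label whose variable is nonzero. By (4), an edge $(u,v)$ is satisfied with probability at least $1/\sigma_u$. Averaging over the edges,
$$1/g\ge\mathbb E[1/\sigma_u]\ge1/\mathbb E[\sigma_u].$$
So at least $gF$ equations are violated, as claimed.

Put $D=\lceil8/\eta\rceil\le N_0$. Identify $[N_0]$ with a finite field, and choose a subset $J$ of size $D$. List each of the $N_0^2$ tuples $(a+bj)_{j\in J}$ exactly $64N_0$ times, so that $M=64N_0^3$. The entries of a random tuple are uniform and pairwise independent. By Chebyshev's inequality, the list is $(1-\eta,M/8)$-dispersing. Lemma 4.1 gives a system with $N_1=64N_0^4$ equations. Its satisfiable fraction is at least $1-9/g$ in case (a), and at most $1/4$ in case (b).

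Apply Lemma 4.1 again, using Lemma 4.2 with $\delta=1/2$ and density $1/4$. Take $M$ to be the least power of two above $(N_1/p)^{c'}$, for a large constant $c'$. Then $D=O(\log(s/p))$, and $(M^{1/2}+8N_1D)/M\le p/2$. The satisfiable fraction is now $1-O(\log(s/p)/g)$ in case (a), and at most $p/2$ in case (b).

This system has $(s/p)^{O(1)}$ equations, but only $O(s^2)$ variables. Applying Theorem 1.1 with error $p/2$ finishes the proof. $\square$

**Proof of Theorem 1.2:** Start from the first result on LABEL-COVER, with $s$ large. Apply Lemma 4.3 with $g=\log^2s$ and $p=2^{-\lceil(\log s)/t\rceil}$. We get $N\le s^{O(1)}$ equations of width $O(t)$.

Let $M$ be the least power of two with $M\ge(Ns)^B$, where $B=\max\{B_{\varepsilon/2},6/\varepsilon\}$. Lemma 4.2 gives a $(p,M^{\varepsilon/2})$-dispersing list with $D=O_\varepsilon(t)$. Lemma 4.1 then gives, in polynomial time, a system of $m=MN\ge s$ equations. Its width is $O_\varepsilon(t^2)=O_\varepsilon((\log\log m)^2)$.

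If the value is 1, the satisfiable fraction is $1-O_\varepsilon(t/\log s)\ge1-\varepsilon$. If the value is at most $1/g$, then since $N\le M^{\varepsilon/6}$,
$$\mathsf{opt}\le M^{\varepsilon/2}N+8N^2D\le m^{\varepsilon}.\qquad\square$$

**Proof of Theorem 1.3:** Take $C=40c^2$, with $c$ from Lemma 4.3. We may assume $\gamma<1$. Our systems will have size polynomial in $m$, so suppose that they can be distinguished in time $2^{(\log m)^a}$ for a constant $a\ge1$.

Given a formula of large length $\ell$, put
$$m=2^{\lceil\ell^{\gamma/(2a)}\rceil},\qquad r=r(m).$$
Use the second result on LABEL-COVER, with $g=\ell$ and $\ell\le s\le2^{O(\log^2\ell)}$. Since $\log\ell=\Theta(\log\log m)$ and $m^{1/r}\ge2^{(\log\log m)^3}$, for large $\ell$ we have
$$t^2\le9\kappa,\qquad s2^t\le m^{1/r},\qquad 9r\le m^{1/r}.$$

Put $D=\lfloor(r-2)/(ct)\rfloor$, so that $D\ge r/(2ct)$. Put $p=2^{-\lceil(\log m)/D\rceil}$, so that $p\le1/4$ and $p^D\le1/m$. Lemma 4.3 gives a system of width at most $ct$ with
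$$N\le\big(s2^tm^{t/D}\big)^c\le m^{19c^2\kappa/r}<m$$
equations. Since $N$ and $m$ are powers of two, $M=m/N$ is an integer.

Choose $M$ tuples in $[N]^D$ independently and uniformly. A fixed set of density at most $p$ contains a given tuple with probability at most $1/m$. So it contains $N$ or more tuples with probability at most $(M/m)^N=N^{-N}$. By a union bound, the list is $(p,N)$-dispersing except with probability $(2/N)^N<1/100$.

Lemma 4.1 now gives exactly $m$ equations, of width at most $Dct+2\le r$. If the formula is satisfiable, an optimal assignment violates a fraction of at most
$$Dc\log(s/p)/\ell=O((\log m)/\ell)=o(1).$$
If the formula is unsatisfiable and the list is dispersing, then
$$\mathsf{opt}\le N^2+8N^2D\le9rN^2\le m^{C\kappa/r}.$$

The construction takes time $m^{O(1)}$. We can therefore decide 3SAT in randomized time $2^{O(\ell^{\gamma/2})}$, contrary to the assumption. $\square$

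## 5 Conclusions

Any linear system in $n$ variables can be brought to width $O(\log\log n)$ with an arbitrarily small change in its satisfiable fraction. As a result, unless P $=$ NP, width $O_\varepsilon((\log\log m)^2)$ already rules out the ratio $m^{-1+\varepsilon}$, even on almost satisfiable systems. Under the assumption of Theorem 1.3, and in its range of widths, the best exponent attainable in quasi-polynomial time lies between $-1+1/r$ and $-1+O((\log\log\log m)^2)/r$.

We have not proved such a bound for constant width. In particular, we do not know whether for every $\varepsilon>0$ some constant width rules out the ratio $m^{-1+\varepsilon}$. Our loss comes from the depth of the recursion in Section 2, which enters both the width and the exponent of the size. An efficiently computable $(O(1),\varepsilon)$-scheme of size $(n/\varepsilon)^{O(1)}$ would remove both losses. By the arguments of Section 4, it would rule out the ratio $m^{-1+O(1/r)}$ for every large constant $r$, unless NP $\subseteq$ BPP.
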